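# COIN: A Coincidence-based Dummy Blanket for Shuffle Privacy from Independent Santha–Vazirani Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffle-model protocols owe their accuracy to a little noise that users sample with carefully chosen probabilities, and their analyses assume fair coins. We ask what is possible when each of the $n$ users has only a Santha–Vazirani source of bias $\gamma$. The sources are independent across users but otherwise adversarial, and all users run the same code. We first show that, for $\epsilon\le1$ and $\delta\le1/10$, every $(\epsilon,\delta)$-private counting protocol that is single-message or has a linear analyst suffers mean squared error (MSE) $n^{\Omega(\gamma)}$.

We then propose COIN (**COIN**cidence-based), a framework in which the noise comes from coincidences among strings sent by different users. For every fixed $\gamma<1$ and $\rho>0$, it gives an $(\epsilon,\delta)$-private $k$-bin histogram with $1+\rho$ expected messages per user and MSE $O(1/\epsilon^2)$ per count. This is the error of a trusted curator with perfect randomness, up to a constant factor. The result holds for $k\le n^{1/K}/\mathrm{poly}(\log(n/\delta)/\epsilon)$, where $K=\log_2\frac{2}{1-\gamma}$. The exponent $1/K$ is optimal among protocols that send the true value in the clear with polylogarithmically many input-independent dummies. The analyst runs in polynomial time, with a degree that depends on $\gamma$.

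## 1 Introduction

The shuffle model [5, 6, 12] places an anonymizing shuffler between the users and the analyst. It can match the accuracy of central differential privacy without a trusted curator. The price is that noise generation moves to the users' devices, whose random number generators the protocol designer does not control.

Li et al. [20] made this concern a design goal. In their DUMP framework, a user sends a value together with uniformly random dummy points. They argue that uniform sampling is safer to implement than the negative binomial sampling of the correlated-noise protocol [14], since inexact sampling can destroy privacy [22]. Their protocol pureDUMP has MSE $O(\log(1/\delta)/\epsilon^2)$ per count, against $O(1/\epsilon^2)$ for correlated noise. This leaves two questions. Can central accuracy be had without delicate sampling? And what happens when the device's bits are not uniform in the first place?

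We study both questions in the standard model of imperfect bits, the Santha–Vazirani (SV) source [24]. Each bit may be biased by up to $\gamma$, in a direction that depends on all earlier bits. No deterministic procedure turns one such source into a nearly fair coin. Dodis, López-Alt, Mironov and Vadhan [7] showed that a central curator can nevertheless achieve differential privacy. We know of no such result for the shuffle model.

The difficulty is that an accurate protocol needs a few noise events among $n$ identical users. Each user must therefore produce an event of probability about $1/n$, and an SV source can move that probability anywhere between $n^{-1-\Omega(\gamma)}$ and $n^{-1+\Omega(\gamma)}$. At one end there is no privacy, and at the other the error is polynomial. A curator could combine several users' sources, but in a one-round protocol no user sees a second source.

**Our Contributions.**

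*Coincidence blanket & COIN framework.* We produce the rare events jointly. Users send many dummy points, each batch with a *receipt* that lets the analyst subtract it. A receipt consists of $r$ anonymous strings whose XOR names the batch. Other users send single strings, which occasionally form a receipt by accident. These accidents are the only noise. We prove that their rate is stable up to constant factors under all independent SV sources, and that the analyst cannot tell them from real receipts. This gives a general compiler for compound Poisson dummy blankets of suitable size (Theorems 1 and 2).

*Instantiations: histCOIN & sumCOIN.* For every $\gamma<1$, histCOIN estimates a histogram with MSE $O_{\gamma,\rho}(1/\epsilon^2)$ per count and $1+\rho$ expected messages, provided $k\le n^{1/K}/\mathrm{poly}(\log(n/\delta)/\epsilon)$ (Theorem 3). Users perform no real arithmetic, and privacy survives if half of them collude or drop out. For real summation, sumCOIN has the same error with $O(\log n)$ messages (Corollary 1).

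*Lower bounds.* When all users run the same code, single-message protocols and linear analysts have MSE $n^{\Omega(\gamma)}$ (Theorem 4). This covers the DUMP protocols and correlated noise, however they are implemented. The domain size of histCOIN is optimal up to polylogarithmic factors among protocols of its form (Theorem 5). Central accuracy becomes impossible for general high-entropy sources, and also for one SV source shared by all users when $\epsilon$ and $\delta$ are small relative to $\gamma$ (Theorem 6).

These are feasibility results, and we report no experiments. The shuffler is assumed to be ideal. The analyst examines up to $n^r$ tuples, where $r=2$ for $\gamma\le0.04$, but our proof for larger $\gamma$ gives $r$ in the hundreds or more.

## 2 Background

**Differential Privacy.** Random variables $X,X'$ are *$(\epsilon,\delta)$-close* if $\Pr[X\in S]\le e^\epsilon\Pr[X'\in S]+\delta$ for every $S$, and the same holds with $X$ and $X'$ exchanged. A mechanism is $(\epsilon,\delta)$-DP if its outputs are $(\epsilon,\delta)$-close on any two datasets that differ in one user's value. Closeness is preserved by post-processing, and the parameters add over independent components.

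**Shuffle Model.** Every user runs the same deterministic function $R(x;\omega)$ on a value $x$ and a finite random tape $\omega$. The output is a multiset of messages. The analyst sees the union of these multisets. We identify multisets with integer vectors and write $|z|$ for the size of $z$.

**Santha–Vazirani Sources.**

**Definition 1.** Let $0\le\gamma<1$. A distribution on bit strings is a *$\gamma$-SV source* if, given any prefix, the next bit equals $1$ with probability in $[\frac{1-\gamma}2,\frac{1+\gamma}2]$.

Throughout, we write
$$K=\log_2\frac2{1-\gamma},\qquad \kappa=\log_2\frac2{1+\gamma}.$$
Given any prefix, the next $h$ bits take any prescribed value with probability in $[2^{-Kh},2^{-\kappa h}]$. A mixture of $\gamma$-SV sources is $\gamma$-SV. So are the remaining bits of a source after conditioning on any event about a prefix of fixed length.

**Notation.** The symbols $C,c$ and $O(\cdot)$ denote or hide positive constants that depend only on $\gamma$. We write $\mu$ for the uniform measure on $\{0,1\}^m$. Densities, norms and convolutions (under XOR) are taken with respect to $\mu$.

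## 3 Histogram Estimation with Imperfect Coins

### 3.1 Problem Statement

**System Setting.** User $i$ holds $x_i\in[k]$, and the analyst estimates each count $f_v=|\{i:x_i=v\}|$. The MSE is the supremum of $\mathbb E(\tilde f_v-f_v)^2$ over values $v$, datasets and allowed sources, when all users follow the protocol. Dividing by $n^2$ gives the frequency error used in [20].

**Threat Model.** The tapes come from independent $\gamma$-SV sources. These may differ between users and may be chosen after the protocol is fixed. The estimator knows only $\gamma$, while the privacy adversary knows the sources exactly. As in [7], neighboring datasets are compared under the same sources.

Following [3], we call a protocol *robustly $(\epsilon,\delta)$-DP* if, for every choice of sources and every set $H$ of at least $n/2$ users, the union of the messages of $H$ is $(\epsilon,\delta)$-DP.

As in [20], users have no identities and no trusted seed. This matters: identities would allow a few users to be appointed to add noise, and a uniform seed independent of the sources would allow each user to run a seeded extractor.

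### 3.2 Existing Related Protocols

The randomized-response protocol [4] and SOLH [25] send one message per user. The protocols pureDUMP and mixDUMP [20], the correlated-noise protocols [14, 15] and the hashing protocol of Luo et al. [21] add dummy messages. All of these have a *linear analyst*: the estimate of a count has the form $b+\sum_y\psi(y)$, where $y$ ranges over the received messages. Table 1 summarizes how such protocols fare with imperfect coins.

| Protocol | Messages per user | MSE, fair coins | MSE, $\gamma$-SV coins |
|---|---|---|---|
| Any single-message | $1$ | $\Omega(\log n)$ if $\delta=n^{-\Omega(1)}$ [14] | $\ge n^\gamma/40$ |
| pureDUMP [20] | $1+O(\frac{k\log(1/\delta)}{\epsilon^2n})$ | $O(\log(1/\delta)/\epsilon^2)$ | $\Omega(\gamma^2n^{\gamma/2})$ |
| Correlated noise [14, 15] | $1+O(\frac{k\log(1/\delta)}{\epsilon n})$ | $O(1/\epsilon^2)$ | $\Omega(\gamma^2n^{\gamma/2})$ |
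| histCOIN | $1+\rho$ | $O(1/\epsilon^2)$ | $O(1/\epsilon^2)$ |

*Table 1. Histogram protocols for $\epsilon\le1$, $\delta\le1/10$ and fixed $\gamma,\rho>0$. The last column is proved here. The last row needs the size condition of Theorem 3.*

## 4 COIN Framework

### 4.1 Framework Overview

COIN starts from an ideal blanket that assumes perfect coins. Let $\mathrm{enc}(x)$ be a deterministic encoding of a value as a multiset of messages.

**Definition 2.** A *Poisson blanket* is a list of multisets $z_1,\dots,z_J$, called *atoms*, with rates $\lambda_1,\dots,\lambda_J>0$. For $\mathcal T\subseteq[J]$, let $Z_{\mathcal T}=\sum_{t\in\mathcal T}N_tz_t$, where the $N_t\sim\mathrm{Poi}(\lambda_t)$ are independent. The blanket is *$(\epsilon,\delta)$-hiding with load $M$* if, for all $x,x'$, there is a set $\mathcal T$ with $\sum_{t\in\mathcal T}\lambda_t\le M$ such that $\mathrm{enc}(x)+Z_{\mathcal T}$ and $\mathrm{enc}(x')+Z_{\mathcal T}$ are $(\epsilon,\delta)$-close.

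For example, pureDUMP with a Poisson number of dummies has one atom for each domain value.

**User Side.** Every user sends $\mathrm{enc}(x)$. Independently of $x$, the user also takes one of three roles. An *idle* user sends nothing more. A *single* sends one *share* $(j,a)$, consisting of a slot $j\in[r]$ and a string $a$. A *receipt holder* sends an atom $z_t$ and $r$ shares, one per slot, whose strings XOR to a name of $t$.

**Shuffler.** The shuffler is the standard one.

**Analyst.** For every $r$-tuple of shares, one per slot, whose XOR is a name of some $t$, the analyst subtracts $z_t$.

### 4.2 Coincidence Blanket

Real receipts cancel their atoms exactly. It therefore does not matter that the source distorts their number by a polynomial factor, as long as there are enough of them. The error comes only from tuples assembled from several users.

Each user's string can be made to have bounded density in $L^q$, for some $q>1$. Young's inequality then bounds the density of the XOR of $r$ independent strings *pointwise*. Thus each name is hit at no more than a constant times its nominal rate. We set the rate of an atom by choosing how many names it has.

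The following sampler supplies the strings. It adapts the random-walk condenser of Doron, Moshkovitz, Oh and Zuckerman [10]. We need a lower-tail bound as well as a norm bound, so Appendix A.1 gives a full proof.

**Lemma 1.** *For every $\gamma<1$ there are a power of two $r\ge2$, a constant $C_0$, and polynomial-time maps $\mathrm{Samp}_m$ from $O(m)$ bits to $\{0,1\}^m$ with the following properties. For every $m\ge1$ and every $\gamma$-SV input, the density $f$ of the output satisfies:*

*(a) $\|f\|_{r/(r-1)}\le C_0$;*

*(b) $\mu\{f<c(\eta)\}\le\eta$ for every $\eta\in(0,1)$, where $c(\eta)>0$ depends only on $\gamma$ and $\eta$.*

*For $\gamma\le0.04$ one can take $r=2$.*

## 5 Proposed Protocols

### 5.1 COIN for a General Blanket

**Design of Algorithms.** Fix $\rho\in(0,1]$, an integer $M\ge2$, and a Poisson blanket. We assume that
$$\frac1\rho,\ \ln n,\ |z_t|,\ \lambda_t,\ \ln\frac1{\lambda_t}\ \le\ M\quad\text{for all }t,\qquad n\ge J^KM^{C_*}.\tag{1}$$
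The constant $C_*$ depends only on $\gamma$ and is chosen last. Since $M\ge\ln n\ge C_*\ln2$, we may assume that $M$ exceeds any constant depending on $\gamma$.

Let $\eta=1/(4r+4)$, and define
$$h_1=\lceil\kappa^{-1}\log_2(2/\rho)\rceil,\qquad h_2=\lceil\kappa^{-1}\log_2(M+r)\rceil,$$
$$p_{\rm s}=\tfrac12c(\eta)\,2^{-Kh_1}r^{-K},\qquad p_{\rm r}=c(\eta)\,2^{-K(h_1+h_2)}(2J)^{-K},\qquad\Gamma=2(4/p_{\rm s})^r.$$
Then $1\le\Gamma\le C\rho^{-C}$ and $p_{\rm r}\ge J^{-K}M^{-C}$, with $C$ independent of $C_*$.

Let $G=\{0,1\}^m$, where $m\ge1$ is least such that $2^m\Gamma\lambda_t\ge n^r$ for all $t$. Thus $m=O(M)$. Choose disjoint dyadic intervals $I_t\subseteq G$ with
$$\Gamma\lambda_t/n^r\le\mu(I_t)\le2\Gamma\lambda_t/n^r.\tag{2}$$
They exist by Kraft's inequality, since $2\Gamma JM\le n^r$. The elements of $I_t$ are the names of $t$. We identify $I_t$ with $\{0,1\}^{m_t}$.

> **Algorithm 1: User side of COIN**
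> 1. Send $\mathrm{enc}(x)$. Read a block of $h_1$ bits and then a block of $h_2$ bits.
> 2. If the first block is nonzero, stop *(idle)*.
> 3. If only the second block is nonzero, read $\log_2r$ bits as a slot $j$, draw $a\leftarrow\mathrm{Samp}_m$, and send $(j,a)$ *(single)*.
> 4. If both blocks are zero, read $\lceil\log_2J\rceil$ bits and reduce modulo $J$ to get $t$. Draw $(a_1,\dots,a_{r-1},g)\in G^{r-1}\times I_t$ with one call to $\mathrm{Samp}_{(r-1)m+m_t}$. Put $a_r=g\oplus a_1\oplus\dots\oplus a_{r-1}$. Send $z_t$ and $(1,a_1),\dots,(r,a_r)$ *(receipt holder)*.

> **Algorithm 2: Analyst side of COIN**
> 1. Let $V$ be the multiset of received messages that are not shares.
> 2. Let $n_t$ be the number of $r$-tuples of received shares, one per slot and counted with multiplicity, whose XOR lies in $I_t$.
> 3. Output $\tilde E=V-\sum_tn_tz_t$ as the estimate of $E=\sum_i\mathrm{enc}(x_i)$.

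**Privacy Analysis.**

**Theorem 1.** *Assume (1), and let the blanket be $(\epsilon,\delta)$-hiding with load $M$, where $\epsilon\le1$. Then COIN is robustly $(\epsilon+1/M,\ 2\delta+e^{-M})$-DP under independent $\gamma$-SV sources.*

*Proof.* Fix the sources, the set $H$, values $x,x'$, and the set $\mathcal T$ from Definition 2. Let $Y$ be the multiset of all atoms and shares sent by $H$. It does not depend on the data, so it suffices to compare $\mathrm{enc}(x)+Y$ with $\mathrm{enc}(x')+Y$. We show that $Y$ is essentially an independent variable minus a Poisson blanket. Below, $t$ ranges over $\mathcal T$.

*Step 1: Finding a flat part of the sources.* Let $\Omega_t$ be the set of $\mathbf a\in G^r$ whose XOR lies in $I_t$. By Lemma 1(b), each user satisfies the following:

- For each $j$, and all but an $\eta$ fraction of $a\in G$, the user is a single with share $(j,a)$ with probability at least $p_{\rm s}/|G|$.
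- For each $t$, and all but an $\eta$ fraction of $\mathbf a\in\Omega_t$, the user holds the receipt $\mathbf a$ with probability at least $p_{\rm r}/|\Omega_t|$.

Let $n_0=\lceil|H|/2\rceil\ge n/4$. Call $(j,a)$ *good* if the first bound holds at $(j,a)$ for at least $n_0$ users of $H$. Fix a set $H_{j,a}$ of exactly $n_0$ of them. Call $\mathbf a\in\Omega_t$ *good* if every $(j,a_j)$ is good and the second bound holds at $\mathbf a$ for at least $n_0$ users of $H$. Fix a set $H_{\mathbf a}$ of exactly $n_0$ of them.

Let $Q_t\subseteq\Omega_t$ be the set of good tuples. Each coordinate of a uniform element of $\Omega_t$ is uniform. Markov's inequality therefore gives
$$q_t:=|Q_t|/|\Omega_t|\ge1-2(r+1)\eta=\tfrac12.$$

Using independent auxiliary randomness, which exists only in the analysis, we *mark* some outcomes of each user $i\in H$. We arrange that user $i$ is:

- marked idle with probability exactly $1/2$;
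- a marked single $(j,a)$ with probability exactly $p_{\rm s}/|G|$ if $(j,a)$ is good and $i\in H_{j,a}$;
- a marked receipt holder for $\mathbf a$ with probability exactly $p_{\rm r}/|\Omega_t|$ if $\mathbf a\in Q_t$ and $i\in H_{\mathbf a}$.

All other outcomes are unmarked. A *configuration* lists the outcomes and marks of all users in $H$. These are independent across users.

A *coincidence of type $t$* is a set of $r$ marked singles, one per slot, whose strings form a tuple in $Q_t$. The expected number of them is at most
$$\nu_t:=|Q_t|\,(n_0p_{\rm s}/|G|)^r=q_t\,\mu(I_t)\,(n_0p_{\rm s})^r.$$
By (2) and the choice of $\Gamma$, we have $\lambda_t\le\nu_t\le4^{r+1}\lambda_t$. Hence $\nu:=\sum_t\nu_t\le4^{r+1}M\le M^2/e^2$.

A coincidence is *isolated* if it shares no user with any other coincidence, of any type. Let $A_t$ count the isolated coincidences of type $t$, and let $A=(A_t)_t$. For $\mathbf c\in\mathbb N^{\mathcal T}$, write $|\mathbf c|=\sum_tc_t$ and $z(\mathbf c)=\sum_tc_tz_t$. Define
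$$Y^\circ=Y+z(A).$$
Isolated coincidences involve disjoint sets of independent users. A union bound over such families gives
$$\Pr[|A|\ge M^2]\le\nu^{M^2}/(M^2)!\le e^{-M^2}.\tag{3}$$

*Step 2: Switching a receipt with a coincidence.* Call $\mathbf a\in Q_t$ *safe* in a configuration if no nonempty proper subset of its coordinates can be completed to a tuple in $\bigcup_{t'}Q_{t'}$ using the strings of marked singles in the remaining slots.

A *forward switch* of type $t$ chooses a marked receipt holder $i$ with a safe tuple $\mathbf a\in Q_t$. It also chooses distinct marked idle users $i_j\in H_{j,a_j}$ for $j\in[r]$. It makes $i$ marked idle and makes each $i_j$ the marked single $(j,a_j)$.

By safety, this creates exactly one coincidence, and that coincidence is isolated. So $A$ increases by the unit vector $\mathbf 1_t$. The multiset of shares is unchanged and one copy of $z_t$ disappears. So $Y^\circ$ is unchanged.

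A *backward switch* chooses an isolated coincidence of type $t$, with tuple $\mathbf a$, and a marked idle user in $H_{\mathbf a}$. It performs the reverse operation. Isolation before a backward switch is the same condition as safety after it, so the two kinds of switch are mutually inverse.

By Step 1, every forward switch of type $t$ multiplies the probability of the configuration by the same factor,
$$R_t=\frac{|\Omega_t|}{2p_{\rm r}}\Big(\frac{2p_{\rm s}}{|G|}\Big)^r.$$
Let $F_t$ and $B_t$ be the numbers of available forward and backward switches. Double counting gives, for every set $S$ and every $\mathbf c$,
$$R_t\,\mathbb E[F_t;\,Y^\circ\in S,\,A=\mathbf c]=\mathbb E[B_t;\,Y^\circ\in S,\,A=\mathbf c+\mathbf 1_t].$$
Normalize by setting
$$\hat F_t=\frac{F_t}{n_0p_{\rm r}q_t\,(n_0/2)^r},\qquad\hat B_t=\frac{B_t}{A_t\,n_0/2},$$
with $\hat B_t=1$ if $A_t=0$. The identity becomes
$$\nu_t\,\mathbb E[\hat F_t;\,Y^\circ\in S,\,A=\mathbf c]=(c_t+1)\,\mathbb E[\hat B_t;\,Y^\circ\in S,\,A=\mathbf c+\mathbf 1_t].\tag{4}$$
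We always have $\hat B_t\le2$ and $\hat F_t\le2^{r+3}/p_{\rm r}\le e^{2M}$. Appendix A.2 proves the following concentration statement.

**Lemma 2.** *With probability at least $1-e^{-M^4}$, all $\hat F_t$ and $\hat B_t$ lie in $[e^{-\tau},e^\tau]$, where $\tau=M^{-4}$.*

*Step 3: $A$ is nearly Poisson and nearly independent of $Y^\circ$.* Define
$$\mathrm{Po}(\mathbf c)=\prod_t\frac{e^{-\nu_t}\nu_t^{c_t}}{c_t!},\qquad u(S,\mathbf c)=\frac{\Pr[Y^\circ\in S,\,A=\mathbf c]}{\mathrm{Po}(\mathbf c)}.$$
Since $\nu_t\ge e^{-M}$, we have $\mathrm{Po}(\mathbf c)\ge e^{-2M^3}$ whenever $|\mathbf c|\le M^2$.

Divide (4) by $\nu_t\mathrm{Po}(\mathbf c)=(c_t+1)\mathrm{Po}(\mathbf c+\mathbf 1_t)$ and apply Lemma 2. For $|\mathbf c|<M^2$, each of $u(S,\mathbf c)$ and $u(S,\mathbf c+\mathbf 1_t)$ is at most $e^{2\tau}$ times the other, plus $e^{3M^3-M^4}$. Iterating at most $M^2$ times gives, for $|\mathbf c|\le M^2$,
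$$u(S,\mathbf c)\le e^{2/M^2}u(S,\mathbf 0)+e^{-M^2},\qquad u(S,\mathbf 0)\le e^{2/M^2}u(S,\mathbf c)+e^{-M^2}.\tag{5}$$
The bound (3) also holds for a vector with law $\mathrm{Po}$. Take $S$ to be the whole space, multiply the second inequality of (5) by $\mathrm{Po}(\mathbf c)$, and sum over $|\mathbf c|\le M^2$. This shows that the measure $u(\cdot,\mathbf 0)$ has total mass at most $3/2$.

*Step 4: Conclusion.* Let $Z'=z(\mathbf c)$ with $\mathbf c\sim\mathrm{Po}$. Let $\mathfrak m$ be the convolution of $u(\cdot,\mathbf 0)$ with the law of $-Z'$. Then
$$\mathfrak m(S)=\sum_{\mathbf c}\mathrm{Po}(\mathbf c)\,u(S+z(\mathbf c),\mathbf 0),\qquad\Pr[Y\in S]=\sum_{\mathbf c}\mathrm{Po}(\mathbf c)\,u(S+z(\mathbf c),\mathbf c).$$
By (3) and (5), each of these quantities is at most $e^{2/M^2}$ times the other, plus $3e^{-M^2}$.

Because $\nu_t\ge\lambda_t$, the variable $Z'$ is $Z_{\mathcal T}$ plus independent noise. So $\mathrm{enc}(x)+Z'$ and $\mathrm{enc}(x')+Z'$ are $(\epsilon,\delta)$-close. Applying the map $y\mapsto\mathrm{enc}(x)+\mathrm{enc}(x')-y$ shows that $\mathrm{enc}(x')-Z'$ and $\mathrm{enc}(x)-Z'$ are $(\epsilon,\delta)$-close too. Hence
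$$\mathfrak m(S-\mathrm{enc}(x))\le e^\epsilon\,\mathfrak m(S-\mathrm{enc}(x'))+\tfrac32\delta.$$
Combining the last two facts gives
$$\Pr[\mathrm{enc}(x)+Y\in S]\le e^{\epsilon+1/M}\Pr[\mathrm{enc}(x')+Y\in S]+2\delta+e^{-M}.\qquad\square$$

**Accuracy Analysis.** For a linear functional $\varphi$ on multisets, define
$$\sigma(\varphi)=\max_{1\le s\le2r}\Big(\sum_{t=1}^J\lambda_t|\varphi(z_t)|^s\Big)^{1/s}.$$

**Theorem 2.** *Assume (1). For every dataset, all independent $\gamma$-SV sources and every $\varphi$,*
$$\mathbb E\,\varphi(\tilde E-E)^2\le C\rho^{-C}\sigma(\varphi)^2.$$

*Proof.* A user sends at most one share per slot. A tuple of shares is therefore determined by its vector of owners $\mathbf i\in[n]^r$. Constant vectors correspond exactly to real receipts, and these cancel their atoms.

Define $w(g)=|\varphi(z_t)|$ for $g\in I_t$, and $w(g)=0$ elsewhere. For nonconstant $\mathbf i$, let $W_{\mathbf i}$ be the value of $w$ at the XOR of the tuple, or $0$ if one of its shares was not sent. Then $|\varphi(\tilde E-E)|\le\sum_{\mathbf i}W_{\mathbf i}$.

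Fix a user and a nonempty proper set $S\subset[r]$. On the event that the user sends shares in all slots of $S$, their XOR has a sub-probability density of $L^{r/(r-1)}$ norm at most $C_0$. Indeed, in each branch of Algorithm 1 this XOR is a surjective affine image of the sampler's output. Such maps do not increase the norm of a density, and neither does averaging over branches.

Take $j\in[r]$ such densities $f_1,\dots,f_j$ belonging to distinct users. Let $g_0\in G$ and $s\in\{1,2\}$. Young's inequality bounds the $L^{r/(r-j)}$ norm of $f_1*\dots*f_j$ by $C_0^j$. Hölder's inequality and (2) then give
$$\int w(g_0\oplus g)^s\,(f_1*\dots*f_j)(g)\,d\mu(g)\le C_0^j\|w^s\|_{r/j}\le C\,\Gamma\,\sigma(\varphi)^s\,n^{-j}.\tag{6}$$
There are $O(n^j)$ vectors $\mathbf i$ with exactly $j$ distinct owners. So $\mathbb E\sum_{\mathbf i}W_{\mathbf i}^s\le C\Gamma\sigma(\varphi)^s$.

Now expand $(\sum_{\mathbf i}W_{\mathbf i})^2$ into pairs $(\mathbf i,\mathbf i')$. Fix $\mathbf i$ and condition on the tapes of its owners. There are $O(n^j)$ vectors $\mathbf i'$ with exactly $j\ge1$ owners outside $\mathbf i$. By (6), with the shares of the old owners absorbed into $g_0$, their total conditional expected weight is at most $C\Gamma\sigma(\varphi)$.

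Pairs with different sets of owners therefore contribute at most $C\Gamma^2\sigma(\varphi)^2$, by symmetry. Each $\mathbf i$ has at most $r^r$ partners with the same set of owners. By $W_{\mathbf i}W_{\mathbf i'}\le(W_{\mathbf i}^2+W_{\mathbf i'}^2)/2$, these contribute at most $C\Gamma\sigma(\varphi)^2$. Finally, $\Gamma\le C\rho^{-C}$. $\square$

**Efficiency Analysis.** Under any allowed source, a user is not idle with probability at most $\rho/2$. The user holds a receipt with probability at most $\rho/(2(M+r))$. The expected number of dummy messages is thus at most $\rho$, and the maximum is $r+\max_t|z_t|$.

The share length and the tape length are both $O(\log n+\max_t\log^+(1/\lambda_t))$. The rates enter only through the public intervals $I_t$, which are computed in advance. The analyst examines at most $n^r$ tuples.

### 5.2 histCOIN: Histograms with Central Accuracy

**Design of Algorithms.** For each bin we use a truncated form of the correlated-noise blanket of Ghazi et al. [14, 15]. Appendix A.3 proves the version we need.

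**Lemma 3.** *Let $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\ell=\ln(2/(\epsilon\delta))$. There is a Poisson blanket on the alphabet $\{+,-\}$ with the following properties.*

1. *It has $O(\ell/\epsilon)$ atoms, each of size $O(\ell/\epsilon)$. The total rate is $O(\ell^2)$, and every rate is at least $e^{-O(\ell)}$.*
2. *Its noise $Z$ is $(\epsilon/4,4\delta)$-close to $Z+\{+\}$.*
3. *If $\varphi$ counts pluses minus minuses, then $\sum_t\lambda_t|\varphi(z_t)|^s\le C\epsilon^{-s}$ for $1\le s\le2r$.*

The protocol histCOIN uses the alphabet $[k]\times\{+,-\}$ and the encoding $\mathrm{enc}(x)=\{(x,+)\}$. Each value $v$ has its own copy of this blanket, with parameters $(\epsilon,\delta/32)$. The estimate $\tilde f_v$ is the $(v,+)$ coordinate of $\tilde E$ minus its $(v,-)$ coordinate.

**Privacy, Accuracy and Efficiency Analysis.**

**Theorem 3.** *For every $\gamma<1$ there is a constant $C$ such that the following holds. Let $\epsilon,\rho\in(0,1]$, $\delta\in(0,1/2]$, $k\ge2$ and $L=\ln(n/\delta)$. Suppose that*
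$$n\ge k^K\,(L/(\epsilon\rho))^C.$$
*Then, under independent $\gamma$-SV sources, histCOIN is robustly $(\epsilon,\delta)$-DP and has MSE at most $C\rho^{-C}/\epsilon^2$. Each user sends at most $1+\rho$ messages in expectation, each of $O(L)$ bits, and reads $O(L)$ source bits.*

*Proof.* The hypothesis implies $1/\epsilon\le n$, so $\ell=O(L)$. Take $M=\lceil C_1(L/(\epsilon\rho))^2\rceil$ for a large constant $C_1$. Then $J\le kM$, and (1) holds when $C$ is large enough.

For $x\ne x'$, let $\mathcal T$ consist of the atoms of bins $x$ and $x'$. Lemma 3 and composition show that the blanket is $(\epsilon/2,\delta/4)$-hiding with load $M$. Theorem 1 gives privacy, since $1/M\le\epsilon/2$ and $e^{-M}\le\delta/2$.

The functional defining $\tilde f_v$ vanishes on the atoms of other bins, so it has $\sigma=O(1/\epsilon)$. Theorem 2 gives the MSE. The remaining claims follow from the efficiency analysis in Section 5.1. $\square$

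For constant $\rho$, this matches the order of the optimal central mechanism [16]. Taking $\rho=1/\log n$ gives $1+o(1)$ messages and MSE $\mathrm{polylog}(n)/\epsilon^2$.

### 5.3 sumCOIN: Real Summation

**Corollary 1.** *With $\gamma,\epsilon,\rho,\delta,L$ as in Theorem 3, suppose that $n\ge(L/(\epsilon\rho))^C$. Under independent $\gamma$-SV sources, there is a robustly $(\epsilon,\delta)$-DP protocol for summing values in $[0,1]$ with MSE at most $C\rho^{-C}/\epsilon^2$. Each user sends at most $\lceil\log_2n\rceil+\rho$ messages in expectation.*

*Proof.* Truncate each value to $d=\lceil\log_2n\rceil$ binary digits, writing $1$ as $0.11\ldots$. This changes the sum by at most $1$. Encode a value by sending $(j,+)$ for each nonzero digit $j$.

Give digit $j$ the blanket of Lemma 3 with parameters $(\epsilon/j^2,\delta/(16d))$. Together these blankets are $(\epsilon/2,\delta/4)$-hiding. Condition (1) and the load bound hold with $M=\mathrm{poly}(L/(\epsilon\rho))$.

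Let $\varphi$ give weight $\pm2^{-j}$ to the message $(j,\pm)$. Then
$$\sum_t\lambda_t|\varphi(z_t)|^s\le C\sum_j(2^{-j}j^2/\epsilon)^s=O(\epsilon^{-s}).$$
Apply Theorems 1 and 2. $\square$

## 6 Lower Bounds

In this section $0<\gamma<1$, all users run the same $R$, and $U$ is the uniform distribution on tapes. Theorems 4 and 6 concern counting with $x_i\in\{0,1\}$, so they apply to every $k\ge2$. We use elementary facts about biasing coins, in the spirit of [1, 2].

**Lemma 4.**

*(a) For every distribution $Q$ on tapes, some $\gamma$-SV source $P$ satisfies $P(\omega)\ge U(\omega)^{1-\gamma}Q(\omega)^\gamma$ for all $\omega$. In particular, for every event $S$, some $\gamma$-SV source has $P(S)\ge U(S)^{1-\gamma}$.*

*(b) For every event $S$, some $\gamma$-SV source has $P(S)\le U(S)^K$.*

*(c) If $P$ is $(\gamma/2)$-SV, then the distribution proportional to $P\cdot(1+\gamma\mathbf 1_S)$ is $\gamma$-SV.*

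*(d) Suppose that, under some source, the laws of $R(0;\omega)$ and $R(1;\omega)$ both dominate a common measure of mass $w$. If all users have that source, the MSE is at least $nw/4$.*

*Proof.* (a) Set $P(b\mid\text{prefix})=(1-\gamma)/2+\gamma\,Q(b\mid\text{prefix})$ and apply the AM–GM inequality to each bit. For the second claim, take $Q=U(\cdot\mid S)$.

(b) Use induction on the tape length. Let $p=U(S)$. The two values of the first bit give $S$ conditional measures $y$ and $2p-y$, for some $y\le p$. Favor the first of these values. By induction,
$$P(S)\le\tfrac{1+\gamma}2\,y^K+\tfrac{1-\gamma}2\,(2p-y)^K.$$
The right side is convex in $y$ and equals $p^K$ at both $y=0$ and $y=p$.

(c) The odds of each bit are at most $(1+\gamma)\frac{1+\gamma/2}{1-\gamma/2}\le\frac{1+\gamma}{1-\gamma}$.

(d) Draw the inputs uniformly. Independently with probability $w$, each user's output is drawn from the common measure. Even given the set of such users and all the other inputs, each such user contributes $1/4$ to the posterior variance of the count. $\square$

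**Theorem 4.** *Let a counting protocol be $(1,1/10)$-DP with fair coins. Let $\alpha^2$ be its MSE under independent $\gamma$-SV sources.*

*(a) If each user sends one message, then $\alpha^2\ge n^\gamma/40$, for any analyst.*

*(b) If the analyst is linear, then $\alpha^2\ge10^{-6}\gamma^2n^{\gamma/2}$, for any number of messages.*

*Proof.* Let $D_0$ be the all-zero dataset, and let $D_1$ have a single one.

(a) Let $\pi_0,\pi_1$ be the message laws under $U$. Let $\pi=\min(\pi_0,\pi_1)$, and let $p$ be its mass. Consider the event that some message lies in $\{\pi_1>\pi_0\}$. It has probability at most $np$ under $D_0$ and at least $1-p$ under $D_1$. Privacy gives $p\ge1/(5n)$.

Put $g_x(\omega)=\pi(y)/\pi_x(y)\le1$, where $y=R(x;\omega)$. Apply Lemma 4(a) to $Q=Ug_x/p$. This gives sources $P_x\ge U(g_x/p)^\gamma\ge p^{-\gamma}Ug_x$. Under $(P_0+P_1)/2$, both message laws dominate $p^{-\gamma}\pi/2$. Lemma 4(d) gives $\alpha^2\ge np^{1-\gamma}/8\ge n^\gamma/40$.

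(b) Define
$$\zeta_x(\omega)=\sum_{y\in R(x;\omega)}\psi(y)+\frac bn-x.$$
The error of the estimate is $\sum_i\zeta_{x_i}(\omega_i)$. Giving all users the value $x$ and the same source shows that $|\mathbb E_P\zeta_x|\le\alpha/n$ for every $\gamma$-SV source $P$.

Now let $P$ be $(\gamma/2)$-SV. Tilt it by Lemma 4(c), first towards $\{\zeta_x>0\}$ and then towards $\{\zeta_x<0\}$. This gives $\gamma\,\mathbb E_P\zeta_x^{\pm}\le3\alpha/n$. Hence $\mathbb E_P|\zeta_x|\le\beta$, where $\beta=6\alpha/(\gamma n)$.

Let $s=\beta(20n)^{1-\gamma/2}$. Markov's inequality and Lemma 4(a), with bias $\gamma/2$, give $U\{|\zeta_x|>s\}\le1/(20n)$.

Run the protocol with fair coins, and replace by $0$ each term whose absolute value exceeds $s$. This changes the estimate with probability at most $1/20$. The modified estimates on $D_0$ and $D_1$ have means at least $1-2\beta$ apart. Their variances are at most
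$$ns\beta\le720\,\alpha^2\gamma^{-2}n^{-\gamma/2}.$$
Suppose that $\alpha^2<10^{-6}\gamma^2n^{\gamma/2}$. Then $\beta\le0.006$, and the variances are below $10^{-3}$. By Chebyshev's inequality, a threshold test on the original estimate errs with probability at most $0.06$ on each dataset. This contradicts $(1,1/10)$-DP. $\square$

Call a protocol *truthful* if $R(x;\omega)=\{x\}+d(\omega)$ for some input-independent dummy multiset $d(\omega)$. Both pureDUMP and histCOIN are truthful.

**Theorem 5.** *Let $k\ge2$. Suppose that a truthful protocol sends at most $s$ dummies per user in expectation under fair coins. If it is $(\epsilon,1/2)$-DP under all independent $\gamma$-SV sources, for some finite $\epsilon$, then $k\le s\,(2n)^{1/K}$.*

*Proof.* Some value $v$ has $U\{v\in d(\omega)\}\le s/k$. By Lemma 4(b), some source lowers this probability to at most $(s/k)^K$. Give every user that source. If nobody holds $v$, then $v$ is absent from the view with probability at least $1-n(s/k)^K$. If one user holds $v$, it is never absent. So $n(s/k)^K\ge1/2$. $\square$

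The last result shows why we assume both bitwise unpredictability and independence. Part (b) adapts an argument from [7, 8].

**Theorem 6.**

*(a) Suppose that each user sends at most $s$ messages and has an $\ell$-bit tape. Allow all independent sources of min-entropy at least $\ell-2\log_2(s+1)-2$. Then every counting protocol that is $(\epsilon,\delta)$-DP with $\delta<1$ has MSE at least $n^2/4$.*

*(b) Allow the concatenation of all tapes to be any single $\gamma$-SV source. Then every counting protocol that is $(\epsilon,\delta)$-DP with $e^\epsilon-1+\delta<\gamma/16$ has MSE at least $n/8$.*

*Proof.* Let $S=\{\omega:R(0;\omega)=R(1;\omega)\}$, and suppose first that $U(S)\ge1/2$. In (a), give everyone the source $U(\cdot\mid S)$. The view is then independent of the data, so the MSE is at least $n^2/4$. In (b), apply Lemma 4(d) with fair coins. It remains to show that $U(S)<1/2$ violates privacy.

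(a) Give each message an independent uniform label in $\mathbb Z_{s+1}$. Let $\chi$ sum the labels over a multiset. Two distinct multisets of size at most $s$ have different values of $\chi$ with probability at least $1/2$. So we can fix the labels so that $\chi(R(0;\omega))\ne\chi(R(1;\omega))$ on at least a quarter of the tapes.

On some set of measure at least $1/(4(s+1)^2)$, these two values are distinct constants. Let the victim's tape be uniform on that set. Let every other user hold $0$, with a tape uniform on a largest level set of $\chi(R(0;\cdot))$. Then $\chi$ of the view determines the victim's bit.

(b) Let $V_0,V_1$ be the views on $D_0,D_1$, as functions of the joint tape. They differ on more than half of the tapes. By averaging over random predicates, some predicate $g$ has $g(V_0)\ne g(V_1)$ on at least a quarter of the tapes.

Complement $g$ if necessary, so that the event $S'=\{g(V_0)=1,\,g(V_1)=0\}$ is at least as likely as the opposite disagreement. Then $U(S')\ge1/8$. Tilting $U$ towards $S'$ as in Lemma 4(c) gives
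$$\Pr[g(V_0)=1]-\Pr[g(V_1)=1]\ge\gamma/16.$$
Privacy bounds this difference by $e^\epsilon-1+\delta$. $\square$

## 7 Related Works

**Privacy with Imperfect Randomness.** Dodis et al. [8] ruled out many cryptographic tasks with a single SV source. Central differential privacy is possible with such a source [7], and Dodis and Yao [9] showed that this fails for less structured sources. Goldwasser, Sudan and Vaikuntanathan [17] studied interacting parties with independent imperfect sources. Our users neither interact nor have identities. Deterministic condensers for SV and Chor–Goldreich sources appear in [10, 18]. The two-level random walk behind Lemma 1 comes from [10].

**Protocols in the Shuffle Model.** Dummy blankets are from [20]. The blanket of Lemma 3 and the use of infinitely divisible noise are from [14, 15]. Sending additive shares through an anonymous channel goes back to Ishai et al. [19]. There the shares hide an input, whereas here they carry no input and their accidental matches supply the noise. Ghazi et al. [13] consider the complementary case of an imperfect shuffler. Murakami et al. [23] move noise generation to a shuffler trusted to sample it. The proof of Theorem 1 uses the switching method from random graph theory, and (3) is the disjointness bound of Erdős and Tetali [11].

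## 8 Conclusions

Central accuracy in the shuffle model does not require fair coins. Independent SV sources of any fixed bias below one suffice, with $1+\rho$ expected messages, for domains of size up to $n^{1/K}$ apart from a factor polynomial in $\log(n/\delta)/\epsilon$. When all users run the same code, neither a single message nor a linear analyst can achieve this.

Three questions remain open: whether non-truthful protocols can handle larger domains with few messages, whether the factor $\rho^{-C}$ is necessary, and whether a near-linear-time analyst exists for every $\gamma$.

## Appendix A Proofs

### A.1 Proof of Lemma 1

We may assume that $m$ is even. For odd $m$, sample $m+1$ bits and delete one. This preserves (a) and the statement about sets proved in Step 3.

We use the explicit Margulis–Gabber–Galil graphs [26, Section 8]. They are $8$-regular graphs on $\mathbb Z_N\times\mathbb Z_N$, whose nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8<8^{-1/20}$. Take $N=2^{m/2}$ and raise the graph to a constant power. We obtain a $D$-regular graph on $\{0,1\}^m$ whose averaging operator $\mathsf A$ has nontrivial eigenvalues of absolute value at most $D^{-1/20}$.

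The constant $D\ge2^{20}$ will be taken large in terms of $\gamma$. Put $\beta=D^{-1/40}$ and $\theta=\kappa/200$.

*Step 1: Choosing an edge.* Let
$$u=\lceil(2/\kappa)\log_2D\rceil,\qquad s=\lfloor(\log_2D)/80\rfloor,\qquad w=\lceil240/\kappa\rceil.$$
We claim that there is a surjection $F:\{0,1\}^u\times\{0,1\}^s\to[D]$ such that, on any $\gamma$-SV input,
$$\Pr[F\in S]\le D^{-2\theta}\quad\text{whenever }|S|\le\beta D.\tag{7}$$

Choose $F$ at random. Call $x$ *bad for $S$* if $F(x,y)\in S$ for at least $w$ values of $y$. This has probability at most $(2^s\beta)^w\le D^{-3/\kappa}\le2^{-u}$, independently for different $x$. So the probability that some $S$ has at least $2D$ bad strings is at most $2^D/(2D)!$. The probability that $F$ is not surjective also tends to $0$ as $D$ grows.

Fix a surjective $F$ for which every such $S$ has fewer than $2D$ bad strings. It is a table of constant size. For large $D$,
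$$\Pr[F\in S]\le2D\,2^{-\kappa u}+w\,2^{-\kappa s}\le2/D+2wD^{-\kappa/80}\le D^{-\kappa/100},$$
which is (7).

The sampler starts at a fixed vertex $X_0$ and takes $2m$ steps. At each step it applies $F$ to the next $u+s$ bits to choose an edge. It outputs $X_{2m}$.

*Step 2: Upper tails.* Define
$$\Phi_j=\max_{S\ne\emptyset}\frac{\Pr[X_j\in S]}{\mu(S)^\theta}.$$
Then $\Phi_0\le2^m$. Sets with $\mu(S)>\beta/2$ have ratio at most $C_1=(2/\beta)^\theta$.

Suppose that $p=\mu(S)\le\beta/2$, and let $g=\mathsf A\mathbf 1_S$. Markov's inequality gives $\mu\{g>0\}\le Dp$. Since $\|g-p\|_2^2\le D^{-1/10}p$, Chebyshev's inequality gives $\mu\{g>\beta\}\le4D^{-1/20}p$. By (7), for large $D$,
$$\begin{aligned}\Pr[X_{j+1}\in S]&\le\Pr[g(X_j)>\beta]+D^{-2\theta}\Pr[g(X_j)>0]\\&\le\Phi_j\,p^\theta\big((4D^{-1/20})^\theta+D^{-\theta}\big)\le\tfrac12\Phi_j\,p^\theta.\end{aligned}$$
So $\Phi_{j+1}\le\max(C_1,\Phi_j/2)$, and $\Phi_j\le C_1$ for all $j\ge m$.

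Taking $S=\{f>y\}$ gives $\mu\{f>y\}\le(C_1/y)^{1/(1-\theta)}$. This proves (a) for any power of two $r>1/\theta$.

*Step 3: Lower tails.* We show that every set $S$ with $\mu(S)\ge\eta$ has $\Pr[X_{2m}\in S]\ge c(\eta)$. Part (b) follows, because the set $\{f<c(\eta)\}$ has probability less than $c(\eta)$.

Choose an integer $h$ with $C_1(4^{-h}/\eta)^\theta\le1/2$, and set $c(\eta)=\frac12\,2^{-2hK(u+s)}$. Since $F$ is surjective, each edge is chosen with conditional probability at least $2^{-K(u+s)}$.

Suppose that $m\ge h$. The nontrivial eigenvalues are at most $1/2$ in absolute value. By Chebyshev's inequality, the vertices with no walk of length $h$ into $S$ therefore have measure at most $4^{-h}/\eta$. By Step 2, $X_{2m-h}$ avoids these vertices with probability at least $1/2$. It then follows a walk into $S$ with probability at least $2^{-hK(u+s)}$.

Suppose that $m<h$. Every entry of $\mathsf A^{2m}$ is at least $2^{-m}-4^{-m}>0$. So every vertex is reached with probability at least $2^{-2mK(u+s)}\ge c(\eta)$.

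*Step 4: Small bias.* Let $\gamma\le0.04$. Walk on the $8$-regular graph itself, using three source bits per step. The successive densities satisfy $f_{j+1}\le(1+\gamma)^3\mathsf Af_j$ pointwise. Hence
$$\|f_{j+1}\|_2\le(1+\gamma)^3\Big(1+\tfrac{5\sqrt2}8\|f_j\|_2\Big)\le1.13+0.995\,\|f_j\|_2.$$
Group the steps into blocks of constant length $b$, where $0.995^b\le1/2$, and walk for $2m$ blocks. After $m$ blocks the $L^2$ norm stays below a constant. This is (a) with $r=2$. Cauchy–Schwarz gives the conclusion of Step 2 with $\theta=1/2$, and Step 3 then applies to the blocks. $\square$

### A.2 Proof of Lemma 2

Let $\tau'=M^{-5}$ and $N_t=n_0p_{\rm r}q_t$. By (1), both $n_0$ and $N_t$ exceed $M^{20}$ when $C_*$ is large. Consider three events.

(i) *Every set $H_{j,a}$ and $H_{\mathbf a}$ contains $(1\pm\tau')n_0/2$ marked idle users.* There are $e^{O(M)}$ such sets. By Hoeffding's inequality, each fails with probability at most $2e^{-\tau'^2n_0/2}$.

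(ii) *For every $t$, the number of marked receipt holders of type $t$ is $(1\pm\tau')N_t$.* This number is a sum of independent indicators with mean exactly $N_t$. So each $t$ fails with probability at most $2e^{-\tau'^2N_t/3}$.

(iii) *For every $t$, at most $\tau'N_t$ of these holders have an unsafe tuple.* Condition on which users are marked singles and on their shares. This determines which tuples are safe.

For uniform $\mathbf a\in\Omega_t$, the XOR of any nonempty proper subset of coordinates is uniform on $G$. There are fewer than $2^r$ subsets, and each has at most $n^{r-1}$ completions by marked singles. By (2), the number of unsafe tuples, as a fraction of $|\Omega_t|$, is at most
$$2^rn^{r-1}\sum_{t'\in\mathcal T}\mu(I_{t'})\le\frac{2^{r+1}\Gamma M}n\le\frac{\tau'}{24}.$$
The remaining users are still independent under the conditioning. Their outcome probabilities grow by a factor of at most $2$, because each user is marked idle with probability $1/2$. The conditional expected number of marked holders with an unsafe tuple is therefore at most $2n_0p_{\rm r}\tau'/24\le\tau'N_t/6$. By the Chernoff bound, each $t$ fails with probability at most $2^{-\tau'N_t}$.

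Since $|\mathcal T|\le n\le e^M$, all three events hold with probability at least $1-e^{-M^4}$. When they do, $\hat B_t\in[1-\tau',1+\tau']$ and
$$(1-2\tau')N_t\Big(\frac{(1-\tau')n_0}2-r\Big)^r\le F_t\le(1+\tau')N_t\Big(\frac{(1+\tau')n_0}2\Big)^r.$$
For large $M$, both $\hat F_t$ and $\hat B_t$ then lie in $[e^{-\tau},e^\tau]$. $\square$

### A.3 Proof of Lemma 3

Let $p=e^{-\epsilon/20}$ and $b=2\ln(1/\delta)\ge1$. For each $j\ge1$, take three atoms:

- $j$ pluses, at rate $p^j/j$;
- $j$ minuses, at rate $p^j/j$;
- $j$ pluses together with $j$ minuses, at rate $bp^j/j$.

The negative binomial law $\mathrm{NB}(b,p)$ has generating function
$$\Big(\frac{1-p}{1-py}\Big)^b=\exp\Big(b\sum_{j\ge1}\frac{p^j}j(y^j-1)\Big).$$
So if $x\in\{0,1\}$ real pluses are added to the noise, the numbers of pluses and minuses are
$$(x+X+W,\ X'+W),$$
where $X,X'\sim\mathrm{NB}(1,p)$ and $W\sim\mathrm{NB}(b,p)$ are independent.

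The injection $(X,X',W)\mapsto(X+1,X',W)$ takes an outcome for $x=1$ to an outcome for $x=0$ with the same view. It multiplies the probability by $p$.

In the other direction, use $(X,X',W)\mapsto(X,X'+1,W-1)$. This multiplies the probability by $W/(W+b-1)$, which is at least $e^{-\epsilon/4}$ when $W\ge4b/\epsilon$. The remaining outcomes have probability
$$\Pr[W<4b/\epsilon]\le e^b\,\mathbb Ee^{-\epsilon W/4}=\Big(\frac{e(1-p)}{1-pe^{-\epsilon/4}}\Big)^b\le(e/5)^b\le\delta.$$
So the two views are $(\epsilon/4,\delta)$-close.

Now keep only the atoms with $j\le T=\lceil C\ell/\epsilon\rceil$. For large $C$, the discarded rates sum to at most $(2+b)p^T/(1-p)\le\delta$. Each view moves by at most $\delta$ in total variation, which gives property 2.

The total rate is at most $(2+b)\ln\frac1{1-p}=O(\ell^2)$. The smallest rate is $p^T/T=e^{-O(\ell)}$. This gives property 1.

Finally, $\varphi$ vanishes on atoms of the third kind. Hence
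$$\sum_t\lambda_t|\varphi(z_t)|^s\le2\sum_{j\ge1}j^{s-1}p^j=O(\epsilon^{-s})\qquad\text{for }1\le s\le2r,$$
which is property 3. $\square$
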